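\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Single-Index Quantile Factor Model with Unobserved Loadings\\ in Wide and Long Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
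\maketitle

\begin{abstract}
We study a quantile factor model in which each loading is the sum of an unknown single-index function of observed characteristics and an unobserved unit-specific component. Xu and Fan (2025) obtained a $\sqrt{NT}$ central limit theorem for the index parameters when the unobserved components are absent and $T=O(N)$, and left the general model open. We prove such a theorem for both models. Suppose that the link functions and the error distribution functions have H\"older smoothness $s\ge2$, and that $T\asymp N^\kappa$. Our estimator has a centered normal limit for $\kappa<s-1$ without unobserved components, and for $1/(s-1)<\kappa<s-1$ with them. Both ranges are sharp: outside their closures, no estimator is uniformly $\sqrt{NT}$-consistent. The smoothness required does not depend on the number of characteristics, and neither the factors nor the loadings need be orthogonal. Factors, unobserved loadings and link functions are also estimated with normal limits.
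\end{abstract}

\noindent{\it Keywords:} Quantile factor model, single-index loadings, incidental parameters, higher-order bias correction

\section{Introduction}\label{sec:intro}

Characteristic-based factor models explain an asset's exposure to common risk by its observed attributes. Quantile versions let these exposures differ between the center and the tails of the return distribution. Since no list of attributes is complete, it is important to know whether inference on the role of the characteristics survives when part of each exposure is unobserved.

\citet{XF} introduced a quantile factor model with loadings $\lambda_k(x_{it}'\theta_k)$, where $x_{it}\in\R^d$ is observed for $N$ units and $T$ periods and the links $\lambda_k$ are unknown. Their main inferential result, Theorem 3.5, is a $\sqrt{NT}$ central limit theorem (CLT) for $\theta_k$. It requires that (i) the characteristics explain the loadings completely, (ii) $T\asymp N^\kappa$ with $\kappa\le1$, (iii) the links have a degree of smoothness that grows with $d$,\footnote{Their Hermite sieve has order $m=o(N^{1/(9d)})$ and squared truncation error $O(m^{-\delta_0})$. The term $m^{-\delta_0/2}$ in their Theorem 3.1 is $O(N^{-1/2})$ only if $\delta_0>9d$. We read the inequality $\delta_0<\delta_1$ in their Theorem 3.2 as a misprint.} and (iv) both the factors and the loading functions are orthogonal. They close by posing the extension to loadings $\alpha_{i(k)}+\lambda_k(x_{it}'\theta_k)$, with $\alpha_{i(k)}$ unobserved, as an open problem.

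This paper treats that extension and relaxes all four restrictions. The obstacle is incidental parameter bias. Estimating the factors creates a bias of order $1/N$, and estimating the $\alpha_i$ creates one of order $1/T$. Unless $N$ and $T$ are comparable, one of these exceeds the standard error $(NT)^{-1/2}$, and so may many higher-order terms. We remove the bias to the highest order that the smoothness of the errors permits.

Our results relate to three literatures. In characteristic-based quantile factor models, \citet{MLG}, \citet{Chen} and \citet{CDGP} take the loadings to be functions of observables, as do \citet{XF}. \citet{FLW} allow an unexplained component in a model for the mean. In quantile factor models with latent loadings, such as \citet{AB}, \citet{CDG} and \citet{Liu}, there is no common index parameter to estimate at rate $\sqrt{NT}$.

The closest results on bias concern linear panel quantile regression. With one set of additive effects, \citet{GGV} obtain a centered limit when the number of effects is slightly smaller than the number of observations per effect. \citet{CW} and \citet{AHW} correct the leading bias and allow the number of effects to be of smaller order than the cube of that number. \citet{CGWW} correct the leading biases with two-way effects. We are not aware of earlier work giving $\sqrt{NT}$ inference for a quantile model with interactive effects in panels of every polynomial shape, or of any distribution theory for the extension posed by \citet{XF}.

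Our method builds on several known ideas. Independent preliminary estimates are used to reduce bias to high order by \citet{Nem} and \citet{KL}. Related constructions are the higher-order influence functions of \citet{RLTV} and the higher-order orthogonal scores of \citet{BJW} for likelihood models. We combine Newton steps by the polarization formula for polynomials, in the affine form of \citet{Ram}, and repeat this recursively. No bias term and no derivative of an error density has to be estimated. To control the noise in the recursion, we randomize the quantile scores, in the spirit of the jittering of \citet{MSS}. The randomization is chosen so that every intermediate estimate is, in distribution, a Lipschitz function of a Gaussian vector. Our identification argument uses weighted average derivatives \citep{PSS}, and our lower bound uses priors with matching moments \citep{LNS}.

In summary, we make three contributions. For the model with unobserved loadings, we establish identification and feasible $\sqrt{NT}$ inference. For the original model, we extend the CLT to long panels, under smoothness conditions that do not involve $d$. For both models, we show that the admissible growth exponents cannot be improved. Some of our sampling conditions are stronger than those of \citet{XF}, and Section~\ref{sec:ass} lists the differences.

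Section~\ref{sec:method} describes the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

We use the following notation. Let $n:=NT$, and call $z=(i,t)$ a cell. A prime denotes transposition, a dot denotes a derivative, and $\|\cdot\|$ is the Euclidean or spectral norm. The space $C^s$ consists of functions with $\lceil s\rceil-1$ derivatives, the last being H\"older with exponent $s-\lceil s\rceil+1$. Thus $C^2$ means a Lipschitz first derivative. Let $\psi_\tau(w):=\tau-1\{w<0\}$, $\rho_\tau(w):=w\psi_\tau(w)$ and $\B:=\{x\in\R^d:\|x\|\le2\}$. Positive constants $c,C$ depend only on $\tau,d,r$ and the constants in the assumptions. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $X\lesssim Y$ if $X\le C(\log n)^CY$ w.o.p., uniformly in any indices involved.

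\section{Methodology}\label{sec:method}

We first set out the two specifications and their identification, and then construct the estimator.

\subsection{Model}

Fix $\tau\in(0,1)$, $d\ge2$ and the number of factors $r\ge1$. We observe $(y_{it},x_{it})$ with
\begin{equation}\label{model}
y_{it}=q_{it}(x_{it})+\epsilon_{it},\qquad
q_{it}(x):=\sum_{k=1}^r f_{t(k)}\{\alpha_{i(k)}+\lambda_k(x'\theta_k)\},
\end{equation}
where $\epsilon_{it}$ has conditional $\tau$-quantile zero. We distinguish two specifications.
\begin{itemize}
\item {\bf Model O.} It is known that $\alpha_i=0$ for all $i$. This is the model of \citet{XF}. We set $L:=N$.
\item {\bf Model U.} The vectors $\alpha_i\in\R^r$ are unknown. We set $L:=\min(N,T)$.
\end{itemize}
In each case, $L$ is the smallest number of observations available for an incidental parameter. We treat $f_t$ and $\alpha_i$ as fixed, or equivalently condition on them. In particular, $\alpha_i$ need not be independent of the characteristics. We write
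\[
\Lambda(x):=(\lambda_k(x'\theta_k))_{k\le r},\quad
\dot\Lambda(x):=(\dot\lambda_k(x'\theta_k))_{k\le r},\quad
\Lambda_i(x):=\alpha_i+\Lambda(x),\quad q_z:=q_{it}(x_{it}).
\]

\subsection{Model Identification}

A rotation of single-index functions is generally not a vector of single-index functions. Orthogonality of the factors is therefore a substantive restriction in \eqref{model}. For the same reason, the index structure can itself determine the rotation. Throughout, $c_0$ and $C_0$ are fixed positive constants.

\begin{assumption}\label{a:id}
(i) $\|\theta_k\|=1$, $\theta_{k(1)}\ge c_0$, and $|\theta_k'\theta_l|\le1-c_0$ for $k\ne l$.

(ii) $\int_{-1}^1\lambda_k^2=1$ and, in Model U, $\int_{-1}^1\lambda_k=0$.

(iii) $\int_{\|x\|\le1/2}\dot\Lambda(x)\dot\Lambda(x)'\,dx\ge c_0I_r$.

(iv) $T^{-1}\sum_tf_tf_t'\ge c_0I_r$.
\end{assumption}

Part (ii) is a normalization. If the $\theta_k$ are linearly independent, part (iii) holds for some $c_0$ exactly when, on $[-1/2,1/2]$, no link is constant and at most one is affine. The links in the simulations of \citet{XF} have this property. Proposition~\ref{p:id} shows that the parameters are identified up to the order and signs of the factors. The numerical radii only fix the units in which $x_{it}$ is measured.

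\subsection{Estimation}

Let $s$ and $\delta$ be the constants of Section~\ref{sec:ass}, and set
\[
\gamma:=\frac1{8s}\min\Big\{\delta,\frac1{d+1}\Big\},\qquad
m:=\lceil n^{1/(2s)+\gamma}\rceil,\qquad M:=3\lceil s\rceil,\qquad K:=\lceil1/\gamma\rceil .
\]

{\bf Folds.} Take a complete $M$-ary tree with leaves at height $0$ and root at height $K+1$. Create two folds $\cI_0,\cI_1$, and one further fold for each node that is not a leaf. Assign the cells to folds independently of each other and of the data. The root's fold $\cI_*$ has probability $\pi_*:=1-1/\log n$. The other folds share the remainder equally, each with probability $\pi\asymp1/\log n$.

{\bf Pilot.} Let $\mathcal P$ be the compact set of parameter values satisfying Assumptions~\ref{a:id}(i)--(iii) and \ref{a:par}. The pilot $(\wt f,\wt\alpha,\wt\theta,\wt\lambda)$ minimizes over $\mathcal P$ the sum of the losses $\rho_\tau$ of the residuals in $\cI_0^\B:=\{z\in\cI_0:x_z\in\B\}$. All later steps use only the cells
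\[
\cZ:=\{z:\ x_z\in\B,\ |x_z'\wt\theta_k|\le1\text{ for all }k\}.
\]
For a fold $\cI$ of probability $\pi_\cI$, put $\PP_\cI[Y]:=(n\pi_\cI)^{-1}\sum_{z\in\cI\cap\cZ}Y_z$.

{\bf Local parameters.} Consider splines of degree $\lceil s\rceil$ with simple knots that cut $[-1,1]$ into $m$ equal intervals. The two end pieces are continued as polynomials. A displacement from the pilot is $\eta=(u,v,\zeta,\mu)$, where $u_t,v_i\in\R^r$, $\zeta_k\in\R^d$ and $\mu_k$ is a spline. We require $\zeta_k'\wt\theta_k=0$ and $\int_{-1}^1\mu_k\wt\lambda_k=0$. We also require $v=0$ in Model O and $\int_{-1}^1\mu_k=0$ in Model U. These displacements form a linear space $\cE$, with norms
\begin{align*}
\|\eta\|^2&:=\frac1T\sum_t\|u_t\|^2+\frac1N\sum_i\|v_i\|^2+\sum_k\big(\|\zeta_k\|^2+\|\mu_k\|_2^2\big),\\
\|\eta\|_\star&:=\max_t\|u_t\|+\max_i\|v_i\|+\sum_k\big(m\|\zeta_k\|+\|\mu_k\|_2+\|\dot\mu_k\|_2\big),
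\end{align*}
where $\|\cdot\|_2$ is the norm of $L^2[-1,1]$. We identify $(\cE,\|\cdot\|)$ with a Euclidean space through an orthonormal basis. Let $\cK:=\{\eta\in\cE:\|\eta\|_\star\le n^{-\gamma}\}$. The fitted quantile and its gradient at the pilot are
\[
Q_z(\eta):=\sum_k(\wt f_{t(k)}+u_{t(k)})\Big\{\wt\alpha_{i(k)}+v_{i(k)}+(\wt\lambda_k+\mu_k)\big(x_z'(\wt\theta_k+\zeta_k)\big)\Big\},\qquad J_z:=\nabla Q_z(0).
\]

{\bf Polarization.} For $\eta_1,\dots,\eta_M\in\cE$ and nonempty $S\subseteq\{1,\dots,M\}$, let $\bar\eta_S$ be the average of the $\eta_j$ with $j\in S$. Let $\bar\eta$ be the average of all of them. Put
\[
\omega_S:=(-1)^{M-|S|}|S|^M/M!,\qquad\bar\omega:=\sum_S|\omega_S|.
\]
If $P$ is a polynomial of degree at most $M$, then $\sum_S\omega_SP(\bar\eta_S)$ is affine in each $\eta_j$. Indeed, by the polarization identity, it is the symmetric multilinear form of the homogeneous polynomial $(\eta,a)\mapsto a^MP(\eta/a)$, evaluated at the points $(\eta_j,1)$. In particular $\sum_S\omega_S=1$ and $\sum_S\omega_S\bar\eta_S=\bar\eta$. For independent bounded $\eta_j$, which need not have the same law, it follows that
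\begin{equation}\label{polar}
\E\sum_S\omega_SP(\bar\eta_S)=\sum_S\omega_SP(\E\bar\eta_S).
\end{equation}
Hence a Newton step combined in this way responds, on average, to the bias of its inputs and hardly at all to their noise. Algorithm~\ref{alg} repeats such steps until the bias is negligible.

\begin{algorithm}[ht]
\caption{Polarized three-step estimation}\label{alg}
{\bf Step 1.} Compute the pilot from $\cI_0$.

\smallskip
{\bf Step 2.} Compute the kernel matrix of \citet{Pow},
\[
\wh H:=\PP_{\cI_1}[WJJ'],\qquad W_z:=\tfrac12n^\gamma\,1\{|y_z-Q_z(0)|\le n^{-\gamma}\}.
\]

{\bf Step 3.} Every leaf outputs $0\in\cE$. At any other node, let $\cI$ be its fold and $\eta_1,\dots,\eta_M$ the outputs of its children. For $z\in\cI\cap\cZ$, compute
\[
X_z:=\sum_S\omega_S\,\psi_\tau\big(y_z-Q_z(\bar\eta_S)\big).
\]
\begin{itemize}
\item Below the root, draw $X_z^\dagger$ independently from the density
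\[
\mathsf k(w\mid X_z):=\frac1{12\bar\omega}\Big(1+\frac{X_zw}{12\bar\omega^2}\Big),\qquad|w|\le6\bar\omega,
\]
which has mean $X_z$. Output the Euclidean projection of $\eta^\circ:=\bar\eta+\wh H^{-1}\PP_\cI[JX^\dagger]$ onto $\cK$.
\item At the root, output $\wh\eta=(\wh u,\wh v,\wh\zeta,\wh\mu):=\bar\eta+\wh H^{-1}\PP_{\cI_*}[JX]$.
\end{itemize}
\end{algorithm}

It remains to restore the normalization. Let $\wh\beta_k:=\|\wt\theta_k+\wh\zeta_k\|$ and $\check\lambda_k(w):=(\wt\lambda_k+\wh\mu_k)(\wh\beta_kw)$. Let $\wh b_k:=\frac12\int_{-1}^1\check\lambda_k$ in Model U and $\wh b_k:=0$ in Model O. With $\wh a_k:=\|\check\lambda_k-\wh b_k\|_2$, the estimators are
\[
\wh\theta_k:=\frac{\wt\theta_k+\wh\zeta_k}{\wh\beta_k},\quad
\wh\lambda_k:=\frac{\check\lambda_k-\wh b_k}{\wh a_k},\quad
\wh f_{t(k)}:=\wh a_k(\wt f_{t(k)}+\wh u_{t(k)}),\quad
\wh\alpha_{i(k)}:=\frac{\wt\alpha_{i(k)}+\wh v_{i(k)}+\wh b_k}{\wh a_k}.
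\]
Any convention may be used if an inverse fails to exist, an event whose probability tends to zero.

\subsection{Practical Implementation}

{\bf Standard errors.} All standard errors come from the sandwich matrix
\[
\wh V:=\tau(1-\tau)\,\wh H^{-1}\PP_{\cI_*}[JJ']\,\wh H^{-1}.
\]

{\bf Computation and tuning.} Steps 2 and 3 need only matrix algebra and convex projections, but the pilot is a nonconvex problem. The number of folds does not grow with $n$, but it is a large constant that we have not tried to reduce. The procedure takes $r$ and valid values of $s,\delta,c_0,C_0$ as given. Its purpose is to establish what is attainable, and we make no claim about its finite-sample performance.

\section{Asymptotic Theory}\label{sec:theory}

Limits are taken as $n\to\infty$ along any sequence of data generating processes satisfying the assumptions with the same constants. The results are therefore uniform over this class. The estimated factors are ordered and signed to match the true ones.

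\subsection{Assumptions}\label{sec:ass}

\begin{assumption}\label{a:par}
$\|f_t\|\le C_0$, $\|\alpha_i\|\le C_0$ and $\|\lambda_k\|_{C^s[-2,2]}\le C_0$, where $s\ge2$.
\end{assumption}

\begin{assumption}\label{a:err}
There is a $\sigma$-field $\mathcal C$, with respect to which all $x_{it}$ are measurable, given which the $\epsilon_{it}$ are independent. Their conditional distribution functions satisfy $G_{it}(0)=\tau$, $g_{it}:=\dot G_{it}(0)\ge c_0$ and $\|G_{it}\|_{C^s[-c_0,c_0]}\le C_0$.
\end{assumption}

The errors need no moments, and their laws may differ arbitrarily across cells. The field $\mathcal C$ may contain persistent latent volatilities. For $s=2$, the smoothness condition is a local version of the Lipschitz density condition of \citet{XF}.

\begin{assumption}\label{a:x}
(i) The paths $(x_{it})_{t\le T}$ are independent across $i$. On $\B$, each $x_{it}$ has a density with values in $[c_0,C_0]$.

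(ii) In Model U only, let $\ell:=\lceil\log^2n\rceil$. For each $(i,t)$, with probability at least $1-C_0e^{-\ell}$, the conditional law of $x_{it}$ given $(x_{it'})_{t'\le t-\ell}$ dominates $c_0$ times Lebesgue measure on $\B$.
\end{assumption}

Nothing is assumed outside $\B$, so the characteristics may be heavy-tailed. In Model O their serial dependence is unrestricted, and they may even be constant over time. In Model U some variation within units is needed to separate $\Lambda(x_{it})$ from $\alpha_i$. Part (ii) holds, for example, for stationary Gaussian vector autoregressions with nonsingular innovations and bounded unit-specific means.

\begin{assumption}\label{a:growth}
$L^s\ge n^{1+\delta}$ for some $\delta>0$.
\end{assumption}

These conditions and those of \citet{XF} are not nested. They allow martingale difference scores and unbounded factors with $4+\delta$ moments. We assume conditionally independent errors and bounded factors, as in \citet{CDG}, and characteristics that are independent across units. Their orthogonality condition can also identify repeated directions or several affine links, which Assumption~\ref{a:id} excludes. Finally, when $T\asymp N$, Assumption~\ref{a:growth} needs $s>2$.

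\subsection{Asymptotic Properties}

Put $\nu:=n^{-1/(2s)-4\gamma}$. We begin with the pilot, for which crude rates are enough.

\begin{theorem}\label{t:pilot}
Under Assumptions~\ref{a:id} and \ref{a:par}--\ref{a:growth}, for every $k$,

(i) $\|\wt\theta_k-\theta_k\|+\int_{-1}^1|\wt\lambda_k-\lambda_k|\lesssim\nu$;

(ii) $\max_t\|\wt f_t-f_t\|+\max_i\|\wt\alpha_i-\alpha_i\|+\|\wt\lambda_k-\lambda_k\|_{C^1[-1,1]}\lesssim n^{-2\gamma}$.
\end{theorem}

The next theorem shows that Step 3 turns this pilot into an estimator that is asymptotically linear in every direction. Let $\cG$ be generated by $\mathcal C$, the fold labels and the outcomes in $\cI_0\cup\cI_1$.

\begin{theorem}\label{t:lin}
Under the same assumptions, there is a $\cG$-measurable $\eta^*=(u^*,v^*,\zeta^*,\mu^*)\in\cE$ such that, w.o.p., $\wt\theta_k+\zeta_k^*$ is a positive multiple of $\theta_k$ and $\max_{z\in\cZ}|Q_z(\eta^*)-q_z|\le Cm^{-s}$. Moreover,
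\[
\sup_{e\in\cE,\,\|e\|=1}\E\Big[\Big\{e'\Big(\wh\eta-\eta^*-\wh H^{-1}\PP_{\cI_*}[J\psi_\tau(\epsilon)]\Big)\Big\}^2\,\Big|\,\cG\Big]\lesssim n^{-1-\gamma}.
\]
\end{theorem}

The leading term is the one that a linear quantile regression on $J_z$ would have if its dimension were fixed. Thus the bias correction, the randomization and the sample splitting add no variance at first order.

We now state the main result. Because $\|\theta_k\|=1$, the free parameter is the vector $\theta_-\in\R^{r(d-1)}$ that stacks the last $d-1$ entries of each $\theta_k$. Let $\mathsf S_\theta\eta$ stack the same entries of the $\zeta_k$, and put $\wh\Xi_\theta:=\mathsf S_\theta\wh V\mathsf S_\theta'$.

\begin{theorem}\label{t:main}
In Model O or Model U, let Assumptions~\ref{a:id} and \ref{a:par}--\ref{a:growth} hold. Then the eigenvalues of $\wh\Xi_\theta$ lie in $[c,C]$ w.o.p., and
\[
\wh\Xi_\theta^{-1/2}\sqrt{NT}\,(\wh\theta_--\theta_-)\overset d\to N(0,I_{r(d-1)}).
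\]
In particular, if $T\asymp N^\kappa$, the conclusion holds when
\begin{equation}\label{range}
0\le\kappa<s-1\quad\text{in Model O},\qquad\qquad\frac1{s-1}<\kappa<s-1\quad\text{in Model U}.
\end{equation}
\end{theorem}

Wald tests and confidence intervals follow in the usual way. In Model O with Lipschitz error densities, links with a Lipschitz derivative suffice for every $\kappa<1$ and every $d$. If the links and the error distributions are infinitely smooth, every $\kappa\in(0,\infty)$ is allowed in both models.

The same expansion covers the other parameters. For fixed $w\in(-1,1)$, define the linear maps $\mathsf S_f\eta:=u_t/\sqrt T$, $\mathsf S_\alpha\eta:=v_i/\sqrt N$ and $\mathsf S_\lambda\eta:=\mu_k(w)/\sqrt m$. Define $\wh\Xi_f,\wh\Xi_\alpha,\wh\Xi_\lambda$ from them as $\wh\Xi_\theta$ was defined from $\mathsf S_\theta$.

\begin{corollary}\label{c:other}
Under the assumptions of Theorem~\ref{t:main}, the eigenvalues of these matrices lie in $[c,C]$ w.o.p., and each of
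\[
\wh\Xi_f^{-1/2}\sqrt N(\wh f_t-f_t),\qquad
\wh\Xi_\alpha^{-1/2}\sqrt T(\wh\alpha_i-\alpha_i),\qquad
\wh\Xi_\lambda^{-1/2}\sqrt{NT/m}\,\{\wh\lambda_k(w)-\lambda_k(w)\}
\]
is asymptotically standard normal. The first limit requires $T\to\infty$, and the statements about $\alpha_i$ concern Model U.
\end{corollary}

Our last result shows that the exponent in Assumption~\ref{a:growth} cannot be improved by any method.

\begin{theorem}\label{t:lower}
Let $r=1$, let $c_0$ be sufficiently small and $C_0$ sufficiently large, and suppose that $L^s\le n^{1-\delta}$ for some $\delta>0$. In either model,
\[
\liminf_{n\to\infty}\ \inf_{\wh\theta}\ \sup\ \Pr\Big(\|\wh\theta-\theta_1\|\ge\tfrac13n^{-1/2+\delta/8}\Big)\ge\tfrac12 .
\]
The infimum is over all estimators, and the supremum is over all processes satisfying Assumptions~\ref{a:id} and \ref{a:par}--\ref{a:x}.
\end{theorem}

Hence the ranges in \eqref{range} are sharp, apart from their endpoints $s-1$ and $1/(s-1)$. The proof uses an affine link, i.i.d.\ characteristics, and effects drawn independently of the characteristics. The bound therefore also applies to the random-effects formulation proposed by \citet{XF}. With error densities that are only Lipschitz and with $\kappa<1$, uniform $\sqrt{NT}$ inference is possible without unobserved loadings and impossible with them.

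\section{Conclusion}\label{sec:concl}

The index parameters of a single-index quantile factor model admit $\sqrt{NT}$ inference even when the loadings have unobserved components. The admissible panel shapes are determined by smoothness and do not depend on the number of characteristics. We have not settled the boundary case $L^s=n^{1+o(1)}$. Feedback from past errors, and a version of the estimator suited to moderate samples, also remain to be studied.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}

Section~\ref{app:id} proves identification, Section~\ref{app:main} proves the main results, and Section~\ref{app:lem} contains the lemmas. Theorem~\ref{t:pilot} uses only Proposition~\ref{p:id} and Lemma~\ref{l:design}. The other lemmas build on that theorem. We take $n$ large throughout.

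The definition of $\gamma$ gives $\gamma\le1/48$. Together with Assumption~\ref{a:growth}, it gives
\begin{equation}\label{rates}
\begin{gathered}
L\ge\nu^{-2},\qquad\nu^3\ge n^{-1},\qquad m\nu\le2n^{-3\gamma},\qquad m\le2n\nu^2,\\
m^{-1}+\nu^{1/(2d+2)}\le2n^{-2\gamma},\qquad\nu^s+m^{-s}+m/n\le Cn^{-1/2-2\gamma}.
\end{gathered}
\end{equation}
We use five standard facts.
\begin{itemize}
\item[(F1)] Let $Y_z$ be independent, with $|Y_z|\le C$ and $\E Y_z^2\le C\,\E Y_z$. By Bernstein's inequality, $\sum Y_z\ge\frac12\sum\E Y_z-C'x$ with probability at least $1-e^{-x}$.
\item[(F2)] Let $Y_z$ be independent positive semidefinite matrices of order at most $n^C$, with $\|Y_z\|\le b\le1$ and $\|\sum\E Y_z\|\le C$. Then $\|\sum(Y_z-\E Y_z)\|\lesssim\sqrt b$ \citep[Theorem 1.4]{Tro}.
\item[(F3)] A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$ \citep[Theorems 3.20 and 5.6]{BLM}.
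\item[(F4)] A ball of $C^s[-2,2]$ has an $\varepsilon$-net in supremum norm with log-cardinality at most $C\varepsilon^{-1/s}$ \citep[Theorem 2.7.1]{VW}.
\item[(F5)] There is a linear map $\mathcal S$ into our splines that reproduces constants and, for $\phi\in C^s[-2,2]$, satisfies $|\mathcal S\phi-\phi|+m^{-1}|\frac d{dw}(\mathcal S\phi-\phi)|\le Cm^{-s}\|\phi\|_{C^s}$ on $[-1,1]$ \citep[Chapter 6]{Sch}. Comparing the end pieces with Taylor polynomials extends this to $|w|\le1+2/m$.
\end{itemize}

\section{Understanding the Identification Conditions}\label{app:id}

Let $\chi\ge0$ be smooth, equal to one on $\|x\|\le1/2$, and zero on $\|x\|\ge3/4$. Put $B:=\int\chi\dot\Lambda\dot\Lambda'\ge c_0I_r$. For a unit vector $a$, with directional derivative $\partial_a$, define $\mathcal D_a\phi:=-B^{-1}\int\phi\,\partial_a(\chi\dot\Lambda)\in\R^r$. Since $\chi\dot\Lambda$ is Lipschitz, integration by parts gives
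\begin{equation}\label{D}
\|\mathcal D_a\phi\|\le C\int_{\|x\|\le3/4}|\phi|,\qquad\text{and}\qquad\mathcal D_a\phi=b\ \text{ whenever }\ \partial_a\phi=b'\dot\Lambda .
\end{equation}
If $a$ is the first coordinate vector, then $\mathcal D_a(b'\Lambda_i)=(b_k\theta_{k(1)})_k$. Consequently
\begin{equation}\label{gram}
\int_{\|x\|\le3/4}\Lambda_i\Lambda_i'\ge cI_r\quad\text{for every }i.
\end{equation}
To verify the remark after Assumption~\ref{a:id}, let the $\theta_k$ be linearly independent and suppose $b'\dot\Lambda=0$ on $\|x\|\le1/2$. Differentiating along a vector orthogonal to every direction except $\theta_k$ gives $b_k\ddot\lambda_k=0$. So only affine links can enter such a relation, and the remark follows.

\begin{proposition}\label{p:id}
Let Assumptions~\ref{a:id} and \ref{a:par} hold. Take any element of $\mathcal P$, marked by tildes, and put $\varepsilon:=n^{-1}\sum_{i,t}\int_\B|\wt q_{it}-q_{it}|$. If $\varepsilon\le c$, then, after reordering its factors and changing their signs,
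\[
\frac1T\sum_t\|\wt f_t-f_t\|+\frac1N\sum_i\|\wt\alpha_i-\alpha_i\|+\int_\B\|\wt\Lambda-\Lambda\|+\sum_k\Big(\|\wt\theta_k-\theta_k\|+\int_{-1}^1|\wt\lambda_k-\lambda_k|\Big)\le C\varepsilon .
\]
\end{proposition}

\begin{proof}
Apply $\mathcal D_a$ to $\wt q_{it}-q_{it}$, with $a$ the first coordinate vector. Since $\mathcal D_a$ annihilates constants, we obtain $f_t=R\wt f_t+\xi_t$, where $\|R\|\le C$, $\|\xi_t\|\le C$ and $T^{-1}\sum_t\|\xi_t\|\le C\varepsilon$. Let $\wt\Sigma:=T^{-1}\sum_t\wt f_t\wt f_t'$. Assumption~\ref{a:id}(iv) gives $R\wt\Sigma R'\ge c_0I_r/2$, so $R$ and $\wt\Sigma$ have bounded inverses. We have $\wt q_{it}-q_{it}=\wt f_t'(\wt\Lambda_i-R'\Lambda_i)-\xi_t'\Lambda_i$. Multiplying by $\wt\Sigma^{-1}\wt f_t$ and averaging over $t$ yields
\begin{equation}\label{rot}
\frac1N\sum_i\int_\B\|\wt\Lambda_i-R'\Lambda_i\|\le C\varepsilon .
\end{equation}
Apply $\mathcal D_a$ to the $k$th coordinate, now with any unit $a\perp\wt\theta_k$. This gives $|R_{lk}\,a'\theta_l|\le C\varepsilon$ for every $l$. Since $|\det R|\ge c$ and $R$ is bounded, we may reorder so that $|R_{kk}|\ge c$ for all $k$. The first entries of $\theta_k$ and $\wt\theta_k$ are at least $c_0$, so $\|\wt\theta_k-\theta_k\|\le C\varepsilon$. The separation of the directions then gives $|R_{lk}|\le C\varepsilon$ for $l\ne k$.

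Averaging over $i$ inside \eqref{rot}, we get $\int_\B|(\wt\lambda_k-R_{kk}\lambda_k)(x'\theta_k)+b_k|\,dx\le C\varepsilon$ for a constant $b_k$, which is zero in Model O. The sections of $\B$ at levels in $[-1,1]$ have volume at least $c$, so $\int_{-1}^1|\wt\lambda_k-R_{kk}\lambda_k+b_k|\le C\varepsilon$. Assumption~\ref{a:id}(ii) now gives $|b_k|+|R_{kk}^2-1|\le C\varepsilon$. After changing signs, $\|R-I_r\|\le C\varepsilon$. This proves the bounds for $\wt f_t$, $\wt\lambda_k$ and $\wt\Lambda$, and \eqref{rot} then gives the bound for $\wt\alpha_i$.
\end{proof}

\section{Proof of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{t:pilot}]
For an element of $\mathcal P$, let $\Delta_{it}(x)$ be its quantile function minus $q_{it}(x)$, and let $\Delta_z:=\Delta_{it}(x_{it})$. Write $\wt\Delta$ for the pilot. By (F4) and \eqref{rates}, these arrays of functions have a $\nu^2$-net in supremum norm with log-cardinality at most $C(n/L)\log n+C\nu^{-2/s}\lesssim n\nu^2$.

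Given $\mathcal C$ and the folds, the variables $\rho_\tau(\epsilon_z-\Delta_z)-\rho_\tau(\epsilon_z)$ are independent and bounded by $|\Delta_z|$. Their means are $\int_0^{\Delta_z}(G_z-\tau)\ge c\Delta_z^2$, by Assumption~\ref{a:err}, the monotonicity of $G_z$ and the boundedness of $\Delta_z$. Apply (F1) over the net. The pilot's loss is no larger than that of the truth, so
\begin{equation}\label{emp}
\frac1n\sum_{z\in\cI_0^\B}\wt\Delta_z^2\lesssim\nu^2 .
\end{equation}

We pass to integrals using the classes and marks of Lemma~\ref{l:design}. In Model U, apply (F1) to $1\{z\in\cI_0\}\iota_z\Delta_{it}(x_z^\circ)^2$ within each of the $\ell$ classes, over the same net. Summing over classes and using \eqref{emp} gives $n^{-1}\sum_{i,t}\int_\B\wt\Delta_{it}^2\lesssim\nu^2$.

In Model O, $\Delta_{it}=\Delta_t$ does not depend on $i$. For fixed $t$, these functions have a $\nu$-net with log-cardinality $\lesssim\nu^{-1/s}\le N\nu$. Applying (F1) to $1\{z\in\cI_0\}\iota_z|\Delta_t(x_z^\circ)|$ gives
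\[
\int_\B|\wt\Delta_t|\lesssim\frac1N\sum_{i:(i,t)\in\cI_0^\B}|\wt\Delta_t(x_{it})|+\nu .
\]
In both models, therefore, $n^{-1}\sum_{i,t}\int_\B|\wt\Delta_{it}|\lesssim\nu$. Proposition~\ref{p:id} proves (i).

For (ii) we use two elementary inequalities. A function on $\B$ with bounded $C^1$ norm satisfies $\|\phi\|_\infty\le C(\int|\phi|)^{1/(d+1)}$. A function on $[-1,1]$ with bounded $C^2$ norm satisfies $\|\phi\|_{C^1}\le C(\int|\phi|)^{1/3}$. Both follow by integrating near a point where $|\phi|$ or $|\dot\phi|$ is largest. The second gives the bound on the links. The first gives $\sup_\B\|\wt\Lambda-\Lambda\|\lesssim\nu^{1/(d+1)}$.

Fix $t$. The vector $\wt f_t$ minimizes $\sum_{i:(i,t)\in\cI_0^\B}\rho_\tau(y_{it}-f'\wt\Lambda_i(x_{it}))$ over $\|f\|\le C_0$. Replacing $\wt\Lambda_i$ by $\Lambda_i$ changes this criterion by $\lesssim N\nu^{1/(d+1)}$, uniformly in $f$. Applying (F1) to the modified criterion over an $n^{-1}$-net of values of $f$ gives
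\[
\frac1N\sum_{i:(i,t)\in\cI_0^\B}\{(\wt f_t-f_t)'\Lambda_i(x_{it})\}^2\lesssim\nu^{1/(d+1)}.
\]
By \eqref{gram} and (F2) on the marked cells, the matrix of this quadratic form is at least $c\pi I_r$ w.o.p. Thus $\|\wt f_t-f_t\|\lesssim\nu^{1/(2d+2)}$.

In Model U, repeat this argument for the criterion of unit $i$, replacing $(\wt f_t,\wt\Lambda)$ by $(f_t,\Lambda)$. The criterion changes by $\lesssim T\nu^{1/(d+1)}$. The relevant matrix is $T^{-1}\sum_{t:(i,t)\in\cI_0^\B}f_tf_t'$, which is at least $c\pi I_r$ by Assumption~\ref{a:id}(iv) and (F2) within each class. Hence $\|\wt\alpha_i-\alpha_i\|\lesssim\nu^{1/(2d+2)}$. Now use \eqref{rates}.
\end{proof}

For arrays indexed by $\cZ$, write $\|Y\|_n^2:=n^{-1}\sum_{z\in\cZ}Y_z^2$. Define
\[
p_z(\eta):=G_z(Q_z(\eta)-q_z),\qquad\cN_\cI(\eta):=\eta+\wh H^{-1}\PP_\cI[J\{\tau-p(\eta)\}].
\]
Given $\cG$ and the inputs of a node, the mean of $X_z$ is $\bar X_z:=\sum_S\omega_S\{\tau-p_z(\bar\eta_S)\}$. Hence the conditional mean of $\eta^\circ$, or of $\wh\eta$ at the root, is
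\[
\Phi:=\bar\eta+\wh H^{-1}\PP_\cI[J\bar X]=\sum_S\omega_S\,\cN_\cI(\bar\eta_S).
\]

\begin{proof}[Proof of Theorem~\ref{t:lin}]
Take $\eta^*$ from Lemma~\ref{l:target}. We condition on $\cG$ and work on the $\cG$-measurable event where the bounds of Lemmas~\ref{l:design}(ii) and \ref{l:target}--\ref{l:newton} hold. The inputs of a node are then independent, because they use disjoint folds. They and their means lie in the convex set $\cK$. All variables below are bounded by a power of $n$, so bounds that hold w.o.p.\ pass to expectations.

{\it Step 1: each node contracts the bias.} Fix a node that is not a leaf, and let $b:=\max_j\|\E\eta_j-\eta^*\|$. We claim that
\begin{equation}\label{contract}
\|\E\Phi-\eta^*\|\lesssim n^{-\gamma}b+n^{-1/2-2\gamma}.
\end{equation}
Define $Q_z^{\rm lin}(\eta)$ from $Q_z(\eta)$ by replacing $(\wt\lambda_k+\mu_k)(x_z'(\wt\theta_k+\zeta_k))$ with its first-order Taylor expansion in $\zeta_k$ at $\zeta_k^*$. This is a cubic polynomial in $\eta$. It is bounded on $\cK$, since $\|\dot\mu_k\|_\infty\le C\sqrt m$ and $\|\zeta_k\|\le1/m$ there. By \eqref{inverse} and \eqref{slab}, applied to $\dot\mu_k$,
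\[
\|Q(\eta)-Q^{\rm lin}(\eta)\|_n\le Cm\sum_k\|\zeta_k-\zeta_k^*\|^2,\qquad\eta\in\cK.
\]
Let $P_z(\eta)$ be the Taylor polynomial of $G_z$ at zero, of degree $\lceil s\rceil-1$, evaluated at $Q_z^{\rm lin}(\eta)-q_z$. Its degree in $\eta$ is at most $M$. On $\cK$, the remainder $R_z:=p_z-P_z$ satisfies
\begin{equation}\label{rem}
\|R(\eta)\|_n\le C\big\|\,|Q(\eta)-q|^s\big\|_n+Cm\sum_k\|\zeta_k-\zeta_k^*\|^2 .
\end{equation}

Let $\eta$ be $\bar\eta_S$ or $\E\bar\eta_S$. Lemmas~\ref{l:target} and \ref{l:conc} give
\[
|Q_z(\eta)-q_z|\lesssim|Q_z(\E\bar\eta_S)-Q_z(\eta^*)|+\nu .
\]
By Lemma~\ref{l:jac}(i), the first term on the right is at most $Cn^{-\gamma}$ for every $z$, and its $\|\cdot\|_n$ norm is at most $Cb$. Since $s\ge2$, the first term of \eqref{rem} is $\lesssim n^{-\gamma}b+\nu^s$. For the second term, $\|\E\zeta_k-\zeta_k^*\|\le\min(b,2n^{-\gamma}/m)$, and $\|\zeta_k-\E\zeta_k\|\lesssim n^{-1/2}$ by Lemma~\ref{l:conc}. So that term is $\lesssim n^{-\gamma}b+m/n$.

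By \eqref{polar}, the polynomials $P_z$ cancel in the difference
\[
\E\Phi-\sum_S\omega_S\cN_\cI(\E\bar\eta_S)=-\wh H^{-1}\PP_\cI\Big[J\sum_S\omega_S\{\E R(\bar\eta_S)-R(\E\bar\eta_S)\}\Big].
\]
By Lemma~\ref{l:newton} and \eqref{rates}, its norm is $\lesssim n^{-\gamma}b+n^{-1/2-2\gamma}$. The same lemma gives $\|\cN_\cI(\E\bar\eta_S)-\eta^*\|\lesssim n^{-\gamma}b+m^{-s}$. Since $\sum_S\omega_S=1$, this proves \eqref{contract}.

{\it Step 2: the projections are inactive.} We show by induction that the output $\eta$ of a node of height $j\le K$ satisfies
\begin{equation}\label{ind}
\|\E\eta-\eta^*\|\lesssim n^{-j\gamma}\nu+n^{-1/2-2\gamma},\qquad\|\eta\|_\star\lesssim n^{-2\gamma}.
\end{equation}
For a leaf this is Lemma~\ref{l:jac}(iii). Suppose it holds for the children of a node below the root. Put $e:=\E\eta^\circ-\E\bar\eta$, with components $(u,v,\zeta,\mu)$. Then $\|e\|\lesssim\nu$ by \eqref{contract}. Moreover,
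\[
\wh He=\PP_\cI[J\,\E\bar X],\qquad\max_z|\E\bar X_z|\lesssim n^{-2\gamma},
\]
where the bound follows from \eqref{ind} and Lemmas~\ref{l:target} and \ref{l:jac}(i).

Fix $t$, and let $e_t\in\cE$ keep the component $u_t$ of $e$ and set all others to zero. Then $J_z'e_t$ vanishes outside period $t$. In period $t$ we have $|J_z'e_t|\le C\|u_t\|$ and $|J_z'(e-e_t)|\le C(\|v_i\|+\sqrt m\|e\|)$. Using $W_z\le n^\gamma$ and $N^{-1}\sum_i\|v_i\|\le\|e\|$, we get
\[
\frac cT\|u_t\|^2\le e_t'\wh He_t=e_t'\PP_\cI[J\,\E\bar X]-e_t'\wh H(e-e_t)\lesssim\frac{\|u_t\|}T\big(n^{-2\gamma}+n^\gamma\sqrt m\,\nu\big).
\]
So $\|u_t\|\lesssim n^{-2\gamma}$ by \eqref{rates}. Exchanging units and periods gives the same bound for $v_i$. By \eqref{inverse}, the remaining terms of $\|e\|_\star$ are at most $Cm\|e\|\lesssim n^{-3\gamma}$.

Lemma~\ref{l:conc} gives $\|\eta^\circ-\E\eta^\circ\|_\star\lesssim m\nu$. Hence $\|\eta^\circ\|_\star\lesssim n^{-2\gamma}$, and $\eta^\circ\in\cK$ w.o.p. The output therefore equals $\eta^\circ$ w.o.p., and its mean differs from $\E\Phi$ by $O(1/n)$. With \eqref{contract}, this proves \eqref{ind}. The number of levels is fixed, so the logarithmic factors remain a fixed power of $\log n$.

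{\it Step 3: the root.} We have
\[
\wh\eta-\eta^*-\wh H^{-1}\PP_{\cI_*}[J\psi_\tau(\epsilon)]=(\E\Phi-\eta^*)+(\Phi-\E\Phi)+\wh H^{-1}\PP_{\cI_*}[J\{X-\psi_\tau(\epsilon)-\bar X\}].
\]
Let $\|e\|=1$. The first term has norm $\lesssim n^{-1/2-2\gamma}$, by \eqref{contract}, \eqref{ind} and $K\gamma\ge1$. By Lemma~\ref{l:newton}, $\Phi$ is a Lipschitz function of the inputs with constant $\lesssim n^{-\gamma}$. Lemma~\ref{l:conc} and (F3) therefore give $\operatorname{Var}(e'\Phi)\lesssim n^{-1-2\gamma}$.

Given the inputs, the variables $X_z-\psi_\tau(\epsilon_z)$ are independent with means $\bar X_z$. They are bounded, and they vanish unless $|\epsilon_z|\le Cn^{-\gamma}$. Their variances are thus at most $Cn^{-\gamma}$. So the inner product of $e$ with the last term has second moment at most $Cn^{-1-\gamma}\|J'\wh H^{-1}e\|_n^2\le Cn^{-1-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
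Let $\mathsf S$ be a $\cG$-measurable linear map from $\cE$ to a space of fixed dimension, with $cI\le\mathsf S\mathsf S'\le CI$. By Lemma~\ref{l:newton}, the eigenvalues of $\mathsf S\wh V\mathsf S'$ lie in $[c,C]$ w.o.p. Given $\cG$, the vector $\sqrt n\,\mathsf S\wh H^{-1}\PP_{\cI_*}[J\psi_\tau(\epsilon)]$ is a sum of independent centered terms, with covariance $\mathsf S\wh V\mathsf S'/\pi_*$. By Lemma~\ref{l:jac}(i), each term is bounded by $C\nu\to0$. The Lindeberg theorem, Theorem~\ref{t:lin} and $\pi_*\to1$ give
\begin{equation}\label{clt}
(\mathsf S\wh V\mathsf S')^{-1/2}\sqrt n\,\mathsf S(\wh\eta-\eta^*)\overset d\to N(0,I).
\end{equation}
If $\zeta_k\perp\wt\theta_k$, its last $d-1$ entries have norm between $\wt\theta_{k(1)}\|\zeta_k\|$ and $\|\zeta_k\|$. So \eqref{clt} applies to $\mathsf S_\theta$. The map $\zeta_k\mapsto(\wt\theta_k+\zeta_k)/\|\wt\theta_k+\zeta_k\|$ sends $\zeta_k^*$ to $\theta_k$, and its derivative on $\wt\theta_k^\perp$ is the identity plus $O(\|\zeta_k\|)$. Hence $\wh\theta_k-\theta_k=\wh\zeta_k-\zeta_k^*+o_P(n^{-1/2})$, which proves the CLT. Finally, \eqref{range} implies Assumption~\ref{a:growth} for large $n$.
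\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:other}]
The maps $\mathsf S_f$ and $\mathsf S_\alpha$ have orthonormal rows. The map $\mathsf S_\lambda$ is bounded by \eqref{inverse}. For its lower bound, take a B-spline with unit $L^2$ norm and value at least $c\sqrt m$ at $w$. Subtracting $O(m^{-1/2})$ multiples of $1$ and $\mathcal S\wt\lambda_k$ makes it satisfy the constraints of $\cE$. Thus \eqref{clt} applies to all three maps.

Put $\phi_k:=\wh\mu_k-\mu_k^*$. Summing the second moments from Theorem~\ref{t:lin} over an orthonormal basis gives $\|\phi_k\|_2^2=O_P(m/n)$. By \eqref{inverse}, $\|\dot\phi_k\|_\infty=O_P(m^2n^{-1/2})$. Also $|\wh\beta_k-1|\le\|\wh\zeta_k\|^2=o_P(m^{-2})$, and $\wh\beta_k-\|\wt\theta_k+\zeta_k^*\|=O_P(n^{-1/2})$. The function $\wt\lambda_k+\mu_k^*$ has a bounded derivative. With $a_k,b_k$ from Lemma~\ref{l:target}, it follows that
\[
\check\lambda_k=a_k\lambda_k+b_k+\phi_k+O_P(n^{-1/2})\quad\text{uniformly on }[-1,1].
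\]
Theorem~\ref{t:lin} gives $\int\lambda_k\phi_k=O_P(n^{-1/2})$, and $\int\phi_k=0$ in Model U. Therefore $\wh a_k-a_k$ and $\wh b_k-b_k$ are $O_P(n^{-1/2})$. Up to errors of that order,
\[
\wh f_{t(k)}-f_{t(k)}=\wh a_k(\wh u_{t(k)}-u^*_{t(k)}),\qquad
\wh\alpha_{i(k)}-\alpha_{i(k)}=\frac{\wh v_{i(k)}-v^*_{i(k)}}{\wh a_k},\qquad
\wh\lambda_k-\lambda_k=\frac{\phi_k}{\wh a_k}.
\]
These errors are negligible at the stated rates, and $\wh a_k\to1$ in probability. Now apply \eqref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Put $h:=L^{-1/2}n^{-\delta/(4s)}$, and fix an integer $p>4s/\delta$. We compare $\beta=0$ with $\beta=n^{-1/2+\delta/8}$. The hypothesis on $L$ gives $\beta\le h^s$. Let the $x_{it}$ be i.i.d.\ uniform on $\B$.

{\it Construction.} We divide the cells into $n/L$ groups of size $L$, each with a scalar effect $a$. If $L=N$, the groups are the periods, and we set
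\[
q_{it}(x)=(1+a_t)(3+x_{(1)}+\beta x_{(2)}),\qquad Y:=y/(3+x_{(1)})-1.
\]
Otherwise we are in Model U, the groups are the units, and we set
\[
q_{it}(x)=a_i+3+x_{(1)}+\beta x_{(2)},\qquad Y:=y-3-x_{(1)}.
\]
For small effects, and after normalizing the affine link, both choices satisfy Assumptions~\ref{a:id}, \ref{a:par} and \ref{a:x}, with $\theta_1\propto(1,\beta,0,\dots,0)'$. The transformed outcome $Y$ must have conditional $\tau$-quantile $a+\beta b_a(x)$. Here $b_a(x)$ is $(1+a)x_{(2)}/(3+x_{(1)})$ or $x_{(2)}$, so it is bounded and affine in $a$.

Let $g_0:=\min(\tau,1-\tau)/2$. Fix a distribution function $\mathsf G$ with positive density and bounded derivatives of all orders, equal to $\tau+g_0w$ on $[-1,1]$. Fix smooth compactly supported functions $\mathsf K$ and $\mathsf W$, with $\mathsf K=g_0$ on $[-1,1]$ and $\mathsf W=(-1)^jg_0$ on $[j-\frac14,j+\frac14]$ for $j=0,\dots,p$.

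Independently for each group, draw $j\sim{\rm Bin}(p,1/2)$ and set $a:=jh$ and $\sigma:=(-1)^j$. Given these variables and the characteristics, draw the $Y$'s independently with distribution function
\begin{equation}\label{cdf}
w\mapsto\mathsf G(w)-a\mathsf K(w)-\sigma\beta\,b_a(x)\,\mathsf W(w/h).
\end{equation}
This is a distribution function for large $n$, because $a\to0$ and $\beta/h\to0$. At $a+\beta b_a(x)$ it has value $\tau$ and derivative $g_0$. Its $C^s$ norm is bounded because $\beta\le h^s$. So every realization of the effects satisfies Assumption~\ref{a:err}. Let $\mathsf P_\beta$ be the resulting mixture law of the data. We show that $\mathsf P_\beta$ and $\mathsf P_0$ merge in total variation, arguing given the characteristics.

{\it Decoupling $a$ from $\sigma$.} For fixed $\sigma$, the density of \eqref{cdf} is $\mathsf p_\sigma(1+aB_\sigma)$. Here $\mathsf p_\sigma$ is the density at $a=0$, and $B_\sigma$ is bounded with mean zero under $\mathsf p_\sigma$. Expand the product over a group in powers of $a$. The coefficient of $a^l$ is a sum of $\binom Ll$ orthogonal terms, each bounded by $C^l$. Its $L^1$ norm under the product of the $\mathsf p_\sigma$ is therefore at most $(C\sqrt L)^l$.

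Since $\sum_j(-1)^j\binom pjj^l=0$ for $l<p$, the moments of $a$ of order below $p$ do not depend on $\sigma$. Hence drawing $\sigma$ uniformly and independently of $a$ changes the law of a group by at most $\sum_{l\ge p}(Cph\sqrt L)^l$ in total variation. This is $O(n^{-p\delta/(4s)})=o(1/n)$, so the law of the whole sample changes by $o(1)$.

{\it Removing the random sign.} In the decoupled experiment, condition also on the effects. The likelihood ratio of a group with respect to $\beta=0$ is $\frac12\sum_{\sigma=\pm1}\prod_z(1+\sigma A_z)$. Under $\beta=0$, the $A_z$ are independent and centered, with $\E A_z^2\le C\beta^2/h$. The second moment of the ratio is
\[
\tfrac12\prod_z(1+\E A_z^2)+\tfrac12\prod_z(1-\E A_z^2)\le\cosh(CL\beta^2/h).
\]
For the whole sample it is at most $\exp(CnL\beta^4/h^2)$. Since $L^2\le L^s\le n^{1-\delta}$,
\[
nL\beta^4/h^2=L^2n^{-1+\delta/2+\delta/(2s)}\le n^{-\delta/4}\to0.
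\]
Thus the total variation distance between $\mathsf P_\beta$ and $\mathsf P_0$ tends to zero. The two values of $\theta_1$ are $\beta(1+o(1))$ apart, so no estimate is within $\beta/3$ of both. The two error probabilities therefore sum to at least $1-o(1)$.
\end{proof}

\section{Preliminary Lemmas}\label{app:lem}

The assumptions of Theorem~\ref{t:main} are in force. Divide the cells into {\it classes}: by period in Model O, and by the residue of $t$ modulo $\ell$ in Model U.

\begin{lemma}\label{l:design}
(i) On an enlarged probability space there are pairs $(\iota_z,x_z^\circ)$, independent of the folds and i.i.d.\ within each class, with the following properties. The mark $\iota_z$ is Bernoulli with mean $c_0\operatorname{vol}(\B)$. The point $x_z^\circ$ is uniform on $\B$ and independent of $\iota_z$. W.o.p., $x_z=x_z^\circ$ whenever $\iota_z=1$.

(ii) W.o.p., every set $\{x\in\B:|x'a-w|\le1/m\}$ with $\|a\|=1$ contains $x_z$ for at most $Cn/m$ cells.
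\end{lemma}

\begin{proof}
(i) Consider the law of $x_{it}$ in Model O, and its conditional law from Assumption~\ref{a:x}(ii) in Model U. Suppose it dominates $c_0$ times Lebesgue measure on $\B$. Set $\iota_z=1$ with probability equal to the Radon--Nikodym derivative of the latter measure with respect to this law, evaluated at $x_z$. Set $x_z^\circ=x_z$ if $\iota_z=1$, and draw $x_z^\circ$ afresh otherwise. If the domination fails, draw both variables afresh.

In either case the pair has the stated law given the conditioning variables. Earlier pairs of the same unit and class depend only on those variables and on independent randomization. This gives independence within a class. A union bound shows that the domination never fails, w.o.p.

(ii) Each such set lies in one of $O(m^d)$ fixed slabs of width $C/m$, intersected with $\B$. In a given period, the count in such a slab is a sum of independent indicators with mean at most $CN/m$. Since $N/m\ge1/(2\nu)$, Chernoff's inequality and a union bound over slabs and periods apply.
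\end{proof}

Let $\phi$ be a piecewise polynomial of bounded degree on our knots. Let $|\phi|_j$ be its supremum over the $j$th knot interval, enlarged by $2/m$ on each side. Equivalence of norms for polynomials gives
\begin{equation}\label{inverse}
\frac1m\sum_j|\phi|_j^2\le C\|\phi\|_2^2,\qquad|\dot\phi|_j\le Cm|\phi|_j .
\end{equation}
If $j(z)$ indexes the interval containing $x_z'\wt\theta_k$, Lemma~\ref{l:design}(ii) then gives
\begin{equation}\label{slab}
\frac1n\sum_{z\in\cZ}|\phi|_{j(z)}^2\le C\|\phi\|_2^2 .
\end{equation}

\begin{lemma}\label{l:target}
Let $\lambda_k^\circ(w):=\lambda_k(\wt\theta_k'\theta_k\,w)$. There are $a_k,b_k$ with $|a_k-1|+|b_k|\lesssim\nu$, and $b_k=0$ in Model O, such that w.o.p.
\[
u^*_{t(k)}:=\frac{f_{t(k)}}{a_k}-\wt f_{t(k)},\quad
v^*_{i(k)}:=a_k\alpha_{i(k)}-b_k-\wt\alpha_{i(k)},\quad
\zeta_k^*:=\frac{\theta_k}{\wt\theta_k'\theta_k}-\wt\theta_k,\quad
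\mu_k^*:=\mathcal S(a_k\lambda_k^\circ+b_k-\wt\lambda_k)
\]
defines an element $\eta^*$ of $\cE$. It satisfies $\|\eta^*\|_\star\lesssim n^{-2\gamma}$ and $\max_{z\in\cZ}|Q_z(\eta^*)-q_z|\le Cm^{-s}$.
\end{lemma}

\begin{proof}
Clearly $\zeta_k^*\perp\wt\theta_k$. In Model U, the constraints $\int\mu_k^*\wt\lambda_k=0$ and $\int\mu_k^*=0$ are linear equations in $(a_k,b_k)$. By (F5) and Theorem~\ref{t:pilot}(i), their matrix tends to $\operatorname{diag}(1,2)$, and their defect at $(1,0)$ is $\lesssim\nu$. This determines $a_k,b_k$ with the stated bound. In Model O only the first equation is needed. The bound on $\|\eta^*\|_\star$ follows from Theorem~\ref{t:pilot}, (F5) and \eqref{rates}. If $\mathcal S$ were omitted, $Q_z(\eta^*)$ would equal $q_z$ exactly. So (F5) gives the last bound.
\end{proof}

\begin{lemma}\label{l:jac}
W.o.p.\ the following hold for all $\eta\in\cK$ and $e\in\cE$.

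(i) $\max_z\|J_z\|^2\le Cn\nu^2$ and $\max_z|Q_z(\eta)-Q_z(0)|\le C\|\eta\|_\star$, with maxima over $\cZ$. Also
\[
\|J'e\|_n\le C\|e\|,\qquad\|(\nabla Q(\eta)-J)'e\|_n\le Cn^{-\gamma}\|e\|.
\]

(ii) $n^{-1}\sum_{z\in\cZ\cap\cI_0}(J_z'e)^2\ge c\pi\|e\|^2$ and $n^{-1}\sum_{z\in\cZ\setminus\cI_0}(J_z'e)^2\ge c\|e\|^2$.

(iii) $\|\eta^*\|\lesssim\nu$.
\end{lemma}

\begin{proof}
(i) For $e=(u,v,\zeta,\mu)$,
\begin{equation}\label{J}
J_z'e=u_t'\wt\Lambda_i(x_z)+\sum_k\wt f_{t(k)}\big\{v_{i(k)}+\mu_k(x_z'\wt\theta_k)+\dot{\wt\lambda}_k(x_z'\wt\theta_k)\,x_z'\zeta_k\big\}.
\end{equation}
So $\|J_z\|^2\le C(n/L+m)\le Cn\nu^2$ by \eqref{inverse}, and $\|J'e\|_n\le C\|e\|$ by \eqref{slab}. The bound on $Q_z(\eta)-Q_z(0)$ uses $\|\phi\|_\infty\le C(\|\phi\|_2+\|\dot\phi\|_2)$.

The expression for $\nabla Q_z(\eta)'e$ is \eqref{J} with the pilot displaced by $\eta$. The displacement changes the coefficients of $u_t$ and $v_i$ by at most $Cn^{-\gamma}$. It moves each index by at most $2n^{-\gamma}/m$, so it changes the term in $\mu_k$ by at most $Cn^{-\gamma}|\mu_k|_{j(z)}$. It changes the coefficient of $\zeta_k$ by at most $Cn^{-\gamma}+C|\dot\mu_k^\eta|_{j(z)}$, where $\mu^\eta$ is the spline component of $\eta$. Now use \eqref{slab} and $\|\dot\mu_k^\eta\|_2\le n^{-\gamma}$.

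(ii) Let $J^0_{it}(x)'e$ be \eqref{J} with the true parameters in place of the pilot and $x$ in place of $x_z$. It is defined on the nonrandom space obtained by dropping the constraints on $\zeta$ and $\mu$. The computation in (i) and Theorem~\ref{t:pilot} show that replacing $J_z$ by $J^0_{it}(x_z)$ changes $J'e$ by at most $Cn^{-\gamma}\|e\|$ in $\|\cdot\|_n$. Let
\[
\mathcal X:=\{x\in\B:|x'\theta_k|\le1-1/m\text{ for all }k\},\qquad A(e)^2:=\frac1n\sum_{i,t}\int_{\mathcal X}\{J^0_{it}(x)'e\}^2dx .
\]
By Theorem~\ref{t:pilot}(i), $x_z\in\mathcal X$ implies $z\in\cZ$.

Keep only the marked cells with $x_z^\circ\in\mathcal X$. The mean of $n^{-1}\sum\{J^0_{it}(x_z^\circ)'e\}^2$ over such cells is $c_0\pi A(e)^2$ for $\cI_0$, and $c_0(1-\pi)A(e)^2$ for its complement. In Model U, (F2) within each class bounds the deviation by $\lesssim\nu\|e\|^2$, uniformly in $e$. In Model O, the terms of period $t$ involve only $(u_t,\zeta,\mu)$. By (F2), their average over $i$ deviates by $\lesssim\sqrt{m/N}\{\|u_t\|^2+\sum_k(\|\zeta_k\|^2+\|\mu_k\|_2^2)\}$. Averaging over $t$ gives $\lesssim\sqrt\nu\,\|e\|^2$. All these errors are negligible relative to $\pi\|e\|^2$. It remains to prove $\|e\|\le CA$ for $e\in\cE$, where $A=A(e)$.

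Write $u_t=Rf_t+\xi_t$ with $\sum_t\xi_tf_t'=0$. Then $J_{it}^0(x)'e=\xi_t'\Lambda_i(x)+\sum_kf_{t(k)}\phi_{ik}(x)$, where
\[
\phi_{ik}(x):=\sum_lR_{lk}\Lambda_{i(l)}(x)+v_{i(k)}+\mu_k(x'\theta_k)+\dot\lambda_k(x'\theta_k)\,x'\zeta_k .
\]
The two parts are orthogonal in $t$. By \eqref{gram} and Assumption~\ref{a:id}(iv),
\[
\frac1T\sum_t\|\xi_t\|^2+\frac1N\sum_{i,k}\int_{\mathcal X}\phi_{ik}^2\le CA^2 .
\]
For a unit vector $a\perp\theta_k$, we have $\partial_a\phi_{ik}=\sum_{l\ne k}R_{lk}(a'\theta_l)\dot\Lambda_{(l)}+(a'\zeta_k)\dot\Lambda_{(k)}$. By \eqref{D}, each coefficient is at most $CA$ in absolute value. Hence $|R_{lk}|\le CA$ for $l\ne k$. Also $\|\zeta_k\|\le CA$, because $\zeta_k\perp\wt\theta_k$ and $\wt\theta_k$ is close to $\theta_k$. Therefore
\begin{equation}\label{diag}
\frac1N\sum_i\int_{\mathcal X}\big\{R_{kk}\alpha_{i(k)}+v_{i(k)}+(R_{kk}\lambda_k+\mu_k)(x'\theta_k)\big\}^2dx\le CA^2 .
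\end{equation}
For $|w|\le1-1/m$, the section $\{x\in\mathcal X:x'\theta_k=w\}$ contains a $(d-1)$-dimensional ball of fixed radius about $w\theta_k$, by Assumption~\ref{a:id}(i). Averaging over $i$ inside \eqref{diag} thus bounds the $L^2$ norm of $R_{kk}\lambda_k+\mu_k+b$ on this range by $CA$. Here $b$ is a constant, which is zero in Model O. The $L^2[-1,1]$ norm of a spline is at most $C$ times its norm on this range. Approximating $\lambda_k$ by $\mathcal S\lambda_k$, we obtain
\[
\|R_{kk}\lambda_k+\mu_k+b\|_2\le CA+Cm^{-s}|R_{kk}| .
\]
Take inner products with $\wt\lambda_k$ and, in Model U, with $1$. The constraints of $\cE$ and Assumption~\ref{a:id}(ii) give $|R_{kk}|+|b|\le CA$. Hence $\|\mu_k\|_2\le CA$, and \eqref{diag} gives $N^{-1}\sum_i\|v_i\|^2\le CA^2$. The bounds on $R$ and $\xi_t$ give $T^{-1}\sum_t\|u_t\|^2\le CA^2$.

(iii) By (i) and (ii),
\[
c\sqrt\pi\,\|\eta^*\|\le\Big(\frac1n\sum_{z\in\cZ\cap\cI_0}\{Q_z(\eta^*)-Q_z(0)\}^2\Big)^{1/2}+Cn^{-\gamma}\|\eta^*\|.
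\]
The first term is $\lesssim\nu$ by \eqref{emp} and Lemma~\ref{l:target}. The second is absorbed on the left.
\end{proof}

\begin{lemma}\label{l:newton}
W.o.p.\ the eigenvalues of $\wh H$ and $\PP_{\cI_*}[JJ']$ lie in $[c,C]$. For the fold $\cI$ of every node, uniformly over arrays $Y$ and over $\eta_1,\eta_2\in\cK$,
\[
\|\wh H^{-1}\PP_\cI[JY]\|\lesssim\|Y\|_n,\quad
\|\cN_\cI(\eta^*)-\eta^*\|\lesssim m^{-s},\quad
\|\cN_\cI(\eta_1)-\cN_\cI(\eta_2)\|\lesssim n^{-\gamma}\|\eta_1-\eta_2\|.
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal C$, on $\cI_0$ and on its outcomes. The remaining fold labels and errors are independent. By Lemma~\ref{l:jac}, the matrix $H:=\{n(1-\pi)\}^{-1}\sum_{z\in\cZ\setminus\cI_0}g_zJ_zJ_z'$ has eigenvalues in $[c,C]$. It is the mean of $\PP_\cI[gJJ']$, so (F2) gives $\|\PP_\cI[gJJ']-H\|\lesssim\nu$. The same argument without $g_z$ handles $\PP_{\cI_*}[JJ']$.

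By Lemmas~\ref{l:target} and \ref{l:jac}(i), $|Q_z(\eta)-q_z|\le Cn^{-\gamma}$ on $\cK$. Hence both $\E W_z$ and $\dot G_z(Q_z(\eta)-q_z)$ equal $g_z+O(n^{-\gamma})$. Another use of (F2) gives $\|\wh H-H\|\lesssim n^{-\gamma}+\nu n^{\gamma/2}\lesssim n^{-\gamma}$. This bounds the eigenvalues of $\wh H$.

The first displayed bound follows from the Cauchy--Schwarz inequality and Lemma~\ref{l:jac}(i). The second then follows from Lemma~\ref{l:target}. For the third,
\[
\nabla\cN_\cI(\eta)e=\wh H^{-1}\Big\{\wh He-\PP_\cI\big[J\,\dot G(Q(\eta)-q)\,\nabla Q(\eta)'e\big]\Big\}.
\]
Replacing $\dot G(Q(\eta)-q)$ by $g$ and $\nabla Q(\eta)$ by $J$ costs $\lesssim n^{-\gamma}\|e\|$. What remains is $\wh H^{-1}(\wh H-\PP_\cI[gJJ'])e$, which obeys the same bound. Integrate along the segment from $\eta_1$ to $\eta_2$.
\end{proof}

\begin{lemma}\label{l:conc}
Condition on $\cG$, on the event where the preceding bounds hold. The outputs and the variables $\eta^\circ$ at all nodes below the root are jointly distributed as functions of a standard Gaussian vector, with Lipschitz constants $\lesssim n^{-1/2}$. If $\eta$ is one of these variables or an average of outputs, then
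\[
\|\zeta_k-\E\zeta_k\|\lesssim n^{-1/2},\qquad\|\eta-\E\eta\|_\star\lesssim m\nu .
\]
For an average of outputs, also $\max_{z\in\cZ}|Q_z(\eta)-Q_z(\E\eta)|\lesssim\nu$.
\end{lemma}

\begin{proof}
The density $\mathsf k(\cdot\mid X)$ is affine in $X$. So, given the variables at lower nodes, the $X_z^\dagger$ of a node are independent with densities $\mathsf k(\cdot\mid\bar X_z)$. For $|X|\le\bar\omega$, this density is at least $1/(24\bar\omega)$ on its support, and its distribution function is Lipschitz in $X$. Its quantile function is therefore Lipschitz in both $X$ and the probability level. Composing with the normal distribution function, we may represent $X_z^\dagger$ as $\Psi(\bar X_z,U_z)$. Here $\Psi$ is a fixed Lipschitz function and the $U_z$ are independent standard normal variables. Doing this node by node preserves the joint law of the variables in the statement.

By Lemma~\ref{l:jac}(i), the map from the inputs in $\cK^M$ to the array $\bar X$ is $C$-Lipschitz in $\|\cdot\|_n$. The norm $\|U\|_n$ is $n^{-1/2}$ times the Euclidean norm. By Lemma~\ref{l:newton},
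\[
\eta^\circ=\bar\eta+\wh H^{-1}\PP_\cI[J\,\Psi(\bar X,U)]
\]
thus has Lipschitz constant $\lesssim1$ in the inputs and $\lesssim n^{-1/2}$ in $U$. Projection onto $\cK$ is $1$-Lipschitz. Induction over the fixed number of levels proves the first claim.

As linear functionals on $\cE$, the coordinates of $\zeta_k$, $u_t$ and $v_i$ have norms at most $1$, $\sqrt T$ and $\sqrt N$. The last of these arises only in Model U. Evaluation of $\mu_k$ at a point has norm at most $C\sqrt m$. By \eqref{rates}, all these norms are at most $C\sqrt n\,\nu$. Moreover, the supremum of a spline over $|w|\le1+2/m$ is at most $C$ times its maximum over $O(m)$ fixed points. By (F3) and a union bound, $\|\zeta_k-\E\zeta_k\|\lesssim n^{-1/2}$ and
\[
\max_t\|u_t-\E u_t\|+\max_i\|v_i-\E v_i\|+\sum_k\|\mu_k-\E\mu_k\|_\infty\lesssim\nu .
\]
With \eqref{inverse}, this gives the bound in $\|\cdot\|_\star$. Finally, $\|\dot\mu_k\|_\infty\le C\sqrt m$ on $\cK$. So $|Q_z(\eta)-Q_z(\E\eta)|$ is at most $C$ times the left side of the last display plus $C\sqrt m\sum_k\|\zeta_k-\E\zeta_k\|$, which is $\lesssim\nu$.
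\end{proof}

\end{document}
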